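\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:\/}}{\hfill$\blacksquare$\medskip}

\title{{\bf A Short Proof of the Participation Theorems for VCG Job Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of two theorems of Bikhchandani and Mishra on job matching. Firms have known, weakly increasing utilities. Workers have private, non-negative disutilities from a domain that contains a sufficiently large cube. For any fixed tie-breaking rule, the VCG mechanism is individually rational if and only if all firm utilities satisfy weak substitutes. It is strongly individually rational for every tie-breaking rule if and only if all firm utilities are submodular. Both results follow from one lemma: a VCG salary is at most the worker's marginal utility to her employer, and for any firm and set of workers these bounds can be attained simultaneously. The original statement of the second theorem does not mention ties. We show that its necessity part can fail for a fixed rule, and we determine when at least one rule is strongly individually rational.
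\end{abstract}

\section{Introduction}

In the labor market of \cite{KC82}, firms hire sets of workers and pay them salaries, and a worker holds at most one job. Suppose that firm utilities are public and that only a worker knows her disutility from each job. The VCG mechanism then elicits the disutilities and matches efficiently, but its salaries may be more than the firms are willing to pay.

\cite{BM26} determine when this happens, for weakly increasing firm utilities and a rich domain of non-negative disutilities. Their Theorem~1 says that the mechanism is individually rational (IR) exactly when firm utilities satisfy weak substitutes. Their Theorem~2 says that it is strongly individually rational (SIR), so that no firm gains by dismissing any group of its workers, exactly when firm utilities are submodular. We prove both theorems by a simpler argument, which can be seen in a small case.

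\begin{example}\label{ex:one}
{\rm A single firm values either of two workers at $a$ and the pair at $6$, where $0\le a<6$. When both workers are hired, neither is paid more than $6-a$, the utility that the firm loses by letting her go. When both disutilities are zero, both are hired and each is paid exactly $6-a$. Thus, the firm can always afford the pair if and only if $2(6-a)\le 6$.}\hfill$\square$
\end{example}

The same two facts hold in general. Competition among firms never lifts a salary above the worker's marginal utility to her employer. And for any firm and set of workers, there is a VCG outcome at which the firm hires that set and pays exactly these marginal utilities. Each direction of each theorem follows in a few lines. The proof in \cite{BM26}, the only earlier one we know of, first transfers the substitutes conditions from a firm's utility to an optimized surplus function, and studies the sets on which this is possible. We need neither step.

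One point of interpretation must be settled. \cite{BM26} speak of ``the'' VCG mechanism and do not specify a choice among efficient matchings. We prove their Theorem~1 for each tie-breaking rule separately. We prove their Theorem~2 with SIR required of all tie-breaking rules. Read as a claim about an arbitrary fixed rule, its necessity part is false (Example~\ref{ex:ties}), although that reading is correct for strictly increasing utilities (Proposition~\ref{pr:some}).

The upper bound on salaries is not new. It is a direct form of Lemma~1(i) of \cite{BM26}, and \citet[Claim~5]{FRK25} state such a bound for data markets. For a single buyer with a monotone submodular valuation, \citet[Proposition~4.1]{DKM24} show that VCG payments leave the buyer a non-negative surplus. Comparing the sum of marginal products with the total surplus is a familiar way to analyze VCG budgets; see \cite{MO87}. Our type profile for necessity is a simplification of the one in \cite{BM26}, and the idea of dismissing two workers is theirs. The proofs below do not rely on any of these results.

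Section~\ref{se:mdl} sets up the model, and Section~\ref{se:esp} defines the mechanism and proves the lemma. The two theorems are proved in Section~\ref{se:ir}. Section~\ref{se:di} discusses ties and compares the argument with the original one.

\section{The model}\label{se:mdl}

There are finite sets $F$ of $m$ firms and $W$ of $n$ workers. Firm $f$ has a known utility function $u_f:2^W\to\mathbb R$ that is {\bf weakly increasing}, with $u_f(\emptyset)=0$. The {\bf marginal utility} of $w\in S$ to $f$ is
\[
\partial_w u_f(S):=u_f(S)-u_f(S\setminus w).
\]
Worker $w$ has disutility $c_w(f)$ at firm $f$, and $c_w(\emptyset)=0$ if she is unemployed. Her type $(c_w(f))_{f\in F}$ lies in a set ${\cal D}$.

\medskip\noindent
{\sc Domain Assumption:} $[0,\overline u]^m\subseteq{\cal D}\subseteq\mathbb R^m_+$, where $\overline u:=\max_f u_f(W)$.

\medskip
A {\bf matching} $\mu$ gives the firms pairwise disjoint sets $\mu(f)\subseteq W$. We write $\mu(w)$ for the employer of $w$, with $\mu(w)=\emptyset$ if she has none. At a type profile $\mathbf c\in{\cal D}^n$, the {\bf surplus} of $\mu$ is the sum of the firms' contributions,
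\[
\sigma(\mu):=\sum_{f\in F}\Big[u_f(\mu(f))-\sum_{w\in\mu(f)}c_w(f)\Big].
\]
For $R\subseteq W$, let $V(R)$ be the largest surplus of a matching that employs only workers in $R$. A matching $\mu$ is {\bf efficient} if $\sigma(\mu)=V(W)$.\footnote{\cite{BM26} write $u_w(f)$ for $c_w(f)$ and define efficiency through an auxiliary function. The Appendix checks that the definitions agree.} We suppress $\mathbf c$ in the notation.

\section{Efficient and Strategy-proof Implementation}\label{se:esp}

A {\bf mechanism} selects, at each profile, a matching $\mu$ and salaries $p(w)\ge0$. Salaries are paid by employers and are zero for the unemployed. Worker $w$'s payoff is $p(w)-c_w(\mu(w))$. If firm $f$ retains the workers $T\subseteq\mu(f)$, its profit is
\[
\pi_f(T):=u_f(T)-\sum_{w\in T}p(w),
\]
and its payoff in the mechanism is $\pi_f(\mu(f))$. Since salaries cancel, the payoffs of all firms and workers add up to $\sigma(\mu)$.

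A mechanism is {\bf individually rational (IR)} if all payoffs are non-negative at every profile. It is {\bf strongly individually rational (SIR)} if, in addition, at every profile
\[
\pi_f(\mu(f))\ge\pi_f(T)\qquad\forall~T\subseteq\mu(f),~\forall~f\in F.
\]

\subsection{The VCG Mechanism}

A {\bf VCG mechanism} selects an efficient matching $\mu$ at each profile and pays
\begin{equation}\label{eq:vcg}
p(w)=c_w(\mu(w))+V(W)-V(W\setminus w).
\end{equation}
There is one such mechanism for each {\bf tie-breaking rule}, that is, for each way of selecting the efficient matchings.\footnote{VCG mechanisms are strategy-proof for workers. \cite{BM26} also assume that ${\cal D}$ is convex, so that \cite{H79} rules out other efficient and strategy-proof mechanisms. The two theorems concern the payments (\ref{eq:vcg}), and their proofs use neither convexity nor uniqueness.} Under every rule, worker $w$'s payoff is $V(W)-V(W\setminus w)\ge0$, so only firms can violate IR. If $w$ is unemployed, then $V(W\setminus w)=V(W)$ and $p(w)=0$, as required.

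For a firm $f$ and a set $S\subseteq W$, define the {\bf test profile} $\mathbf c^{f,S}\in{\cal D}^n$ by
\[
c_w(g)=\begin{cases}0&\text{if } g=f \text{ and } w\in S,\\ \overline u&\text{otherwise,}\end{cases}
\qquad w\in W,~g\in F.
\]
The following lemma is all that we need to know about the mechanism.

\begin{lemma}\label{lm:key}
Consider any VCG mechanism, any firm $f$, and any $S\subseteq W$.
\begin{enumerate}
\item[(i)] At every profile, $p(w)\le\partial_w u_f(\mu(f))$ for all $w\in\mu(f)$.
\item[(ii)] At $\mathbf c^{f,S}$, we have $V(W)=u_f(S)$, and each $w\in S$ has payoff $\partial_w u_f(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Removing $w$ from $\mu$ leaves a matching that does not employ her. Hence,
\[
V(W\setminus w)\ge V(W)-\partial_w u_f(\mu(f))+c_w(f).
\]
By (\ref{eq:vcg}), this is the claim.

(ii) A firm that employs anyone at disutility $\overline u$ contributes at most zero to the surplus. So the only firm that can contribute a positive amount is $f$, and only by hiring a subset of $S$. As $u_f$ is weakly increasing, $V(R)=u_f(S\cap R)$ for all $R$, attained by assigning $S\cap R$ to $f$ and employing no one else. Take $R=W$ and $R=W\setminus w$.
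\end{proof}

\section{Participation Constraints for Firms}\label{se:ir}

The utility $u_f$ satisfies {\bf weak substitutes} if
\[
\sum_{w\in S}\partial_w u_f(S)\le u_f(S)\qquad\forall~S\subseteq W.
\]

\begin{theorem}\label{th:ir}
Fix any tie-breaking rule. The resulting VCG mechanism is IR if and only if every $u_f$ satisfies weak substitutes.
\end{theorem}

\begin{proof}
{\sc Sufficiency.} By Lemma~\ref{lm:key}(i) and weak substitutes, each firm $f$ pays
\[
\sum_{w\in\mu(f)}p(w)\le\sum_{w\in\mu(f)}\partial_w u_f(\mu(f))\le u_f(\mu(f)).
\]

\noindent
{\sc Necessity.} Fix $f$ and $S$, and apply Lemma~\ref{lm:key}(ii). At $\mathbf c^{f,S}$, the payoffs of all agents add up to $u_f(S)$, and the workers in $S$ alone receive $\sum_{w\in S}\partial_w u_f(S)$. By IR, no other payoff is negative. Hence, this sum is at most $u_f(S)$.
\end{proof}

The utility $u_f$ is {\bf submodular} if $\partial_w u_f(T)\ge\partial_w u_f(S)$ whenever $w\in T\subseteq S\subseteq W$.

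\begin{theorem}\label{th:sir}
The VCG mechanism is SIR for every tie-breaking rule if and only if every $u_f$ is submodular.
\end{theorem}

\begin{proof}
{\sc Sufficiency.} If $w\in T\subseteq\mu(f)$, then submodularity and Lemma~\ref{lm:key}(i) give
\[
\pi_f(T)-\pi_f(T\setminus w)=\partial_w u_f(T)-p(w)\ge\partial_w u_f(\mu(f))-p(w)\ge0.
\]
Thus, $\pi_f$ is weakly increasing on the subsets of $\mu(f)$. As $\pi_f(\emptyset)=0$, this gives both IR and SIR.

\medskip\noindent
{\sc Necessity.} Fix $f$, $S$, and distinct $v,w\in S$. By Lemma~\ref{lm:key}(ii), assigning $S$ to $f$ and employing no one else is efficient at $\mathbf c^{f,S}$. Take a rule that selects this matching. The workers in $S$ have zero disutility, so their salaries equal their payoffs, which are their marginal utilities. As $f$ does not gain by dismissing $v$ and $w$,
\[
\partial_v u_f(S)+\partial_w u_f(S)\le u_f(S)-u_f(S\setminus\{v,w\})=\partial_v u_f(S)+\partial_w u_f(S\setminus v).
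\]
Hence, $\partial_w u_f(S)\le\partial_w u_f(S\setminus v)$. This holds for all $S$, $v$, and $w$, so deleting workers one at a time gives submodularity.
\end{proof}

\section{Discussion}\label{se:di}

\subsection{Tie-breaking}

The words ``for every tie-breaking rule'' cannot be removed from Theorem~\ref{th:sir}.

\begin{example}\label{ex:ties}
{\sc A VCG mechanism can be SIR without submodularity.}\\
{\rm There is one firm, and $W=\{x,y,z\}$. Let $u(S)=3$ if $S\supseteq\{x,y\}$, and $u(S)=2$ for every other non-empty $S$. This utility is weakly increasing. It is not submodular, because
\[
\partial_x u(\{x,z\})=0<1=\partial_x u(W).
\]
Whenever hiring $W$ is efficient, so is hiring $\{x,y\}$, since $u(W)=u(\{x,y\})$ and $z$'s disutility is non-negative. Hence, some tie-breaking rule never hires all three workers. On the subsets of any pair, $u$ is submodular: the first worker adds $2$ and the second at most~$1$. The sufficiency proof of Theorem~\ref{th:sir} uses submodularity only on the subsets of the set that is hired. So this VCG mechanism is SIR.

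In contrast, a rule that hires $W$ when all disutilities are zero pays $1,1,0$ to $x,y,z$. The firm earns $1$, and it would earn $2$ by retaining only $z$.}\hfill$\square$
\end{example}

The necessity proofs in \cite{BM26} assert that, at the profile they construct, every efficient matching assigns the chosen set to the chosen firm. This can fail when a member of the set has zero marginal utility, as $z$ does. Our proof of Theorem~\ref{th:ir} avoids the issue because it never identifies the matching.

For SIR, Lemma~\ref{lm:key} also shows exactly what a favorable rule can achieve. Call $S$ {\bf lean} for $f$ if $\partial_w u_f(S)>0$ for all $w\in S$. The next result, which is not needed for the two theorems, is proved in the Appendix.

\begin{proposition}\label{pr:some}
The VCG mechanism is SIR for at least one tie-breaking rule if and only if, for every firm $f$ and every set $S$ that is lean for $f$,
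\begin{equation}\label{eq:lean}
\sum_{w\in T}\partial_w u_f(S)\le u_f(S)-u_f(S\setminus T)\qquad\forall~T\subseteq S.
\end{equation}
If every $u_f$ is strictly increasing, then for any fixed rule the VCG mechanism is SIR if and only if every $u_f$ is submodular.
\end{proposition}

Inequality (\ref{eq:lean}) is the strong substitutes condition of \cite{BM26}, imposed on lean sets only.

\subsection{Relationship to the original proof}

\cite{BM26} work with the optimized surplus
\[
V_f(S):=\max_{T\subseteq S}\Big[u_f(T)-\sum_{w\in T}c_w(f)\Big]
\]
and the family ${\cal S}^f$ of sets $S$ for which $T=S$ attains the maximum. Both depend on the type profile. For sufficiency, they compare marginal products in $V$ and in $V_f$ (their Lemma~1), and show that weak substitutes passes from $u_f$ to $V_f$ on ${\cal S}^f$. For SIR, they also show that ${\cal S}^f$ is downward closed under submodularity (their Lemma~3), that $V_f$ is then submodular on ${\cal S}^f$, and that submodularity on a downward closed family is equivalent to strong substitutes (their Lemma~2).

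Lemma~\ref{lm:key}(i) bounds a worker's salary instead of her payoff. The disutilities cancel in this bound, so the hypotheses on $u_f$ apply as they stand, and $V_f$ and ${\cal S}^f$ never arise. Dismissing one worker at a time removes the need for strong substitutes.

For necessity, their profile gives the workers outside $S$ zero disutility at the other firms. One must then track an efficient matching of the rest of the market as workers are removed. Our test profile shuts down the rest of the market, which gives the explicit formula $V(R)=u_f(S\cap R)$.

\appendix

\section{Missing proofs}

\noindent
{\bf Proof of Proposition~\ref{pr:some}:}
{\sc Sufficiency.} At each profile, select an efficient matching $\mu$ with the fewest employed workers. Each $\mu(f)$ is lean for $f$. Otherwise, removing a worker with zero marginal utility would not lower the surplus, contrary to the choice of $\mu$. Lemma~\ref{lm:key}(i) and (\ref{eq:lean}) now give, for all $T\subseteq\mu(f)$,
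\[
\sum_{w\in T}p(w)\le u_f(\mu(f))-u_f(\mu(f)\setminus T).
\]
Thus, dismissing $T$ is not profitable. The case $T=\mu(f)$ gives IR.

\medskip\noindent
{\sc Necessity.} Take a VCG mechanism that is SIR. Condition (\ref{eq:lean}) is trivial for $S=\emptyset$, so let $S\ne\emptyset$ be lean for $f$, and let $\mu$ be the matching selected at $\mathbf c^{f,S}$. Its surplus is $u_f(S)>0$. As in the proof of Lemma~\ref{lm:key}(ii), only $f$ can contribute a positive amount, and only by hiring a subset of $S$. Hence, $\mu(f)\subseteq S$ and $u_f(\mu(f))\ge u_f(S)$. If some $w\in S$ were not in $\mu(f)$, then $u_f(\mu(f))\le u_f(S\setminus w)<u_f(S)$. So $\mu(f)=S$, and $p(w)=\partial_w u_f(S)$ for all $w\in S$ by Lemma~\ref{lm:key}(ii). The SIR inequality $\pi_f(S)\ge\pi_f(S\setminus T)$ is then (\ref{eq:lean}).

\medskip
Finally, if every $u_f$ is strictly increasing, then all sets are lean. So SIR under one rule gives (\ref{eq:lean}) for all $S$. The case $|T|=2$ yields submodularity, as in the proof of Theorem~\ref{th:sir}. The converse is the sufficiency part of that theorem.
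\hfill$\blacksquare$

\bigskip\noindent
{\bf Agreement of the definitions:}
\cite{BM26} maximize $\sum_f V_f(\mu(f))$ and adopt the convention that the selected matching has $\mu(f)\in{\cal S}^f$ for all $f$. This sum is the largest surplus of a matching obtained from $\mu$ by removing workers. Hence, its maximum over the matchings that employ only workers in $R$ is our $V(R)$, and the two payment formulas coincide. Moreover,
\[
\sigma(\mu)\le\sum_{f\in F}V_f(\mu(f))\le V(W).
\]
Their convention says that the first inequality is an equality, and their efficiency requirement says that the second is. Together, these are equivalent to $\sigma(\mu)=V(W)$.
\hfill$\blacksquare$

\end{document}
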